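# Max-Following with Arbitrary Value Classes: Fixed-Scale Regret Bounds and a Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Max-following combines $K$ given policies by acting, in each state, as the one with the largest value. Sengupta, Mhammedi and Marinov showed that under adversarial initial states, one can compete with the worst $\beta$-approximate max-following policy with regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$. Their theorem needs a finite class $\mathcal V$ that contains the base value functions exactly. We remove both requirements. The same bound holds with $\log|\mathcal V|$ replaced by $d\log T$, where $d$ is the sequential fat-shattering dimension at a single scale of order $\beta$. It also holds, with no term linear in $T$, when the class is misspecified by any fixed fraction of $\beta$ below $1/4$. Neither the constant $1/4$ nor the factor $\log T$ can be improved. When the eluder dimension is finite, adaptive exploration lowers the regret to $O(\log T)$. Lower bounds that apply to every class then give a trichotomy: for small $\beta$, the minimax regret is $O(\log T)$, $\widetilde\Theta(\sqrt T)$ or $\Theta(T)$, and the two dimensions determine which.

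## 1 Introduction

Finding an optimal policy in a large MDP is intractable without structural assumptions. Often, however, the learner already has several reasonable policies and only needs to combine them well. Max-following does this by deferring, at each state, to the base policy whose value there is largest. Hussing et al. [2024] showed that regression on the base value functions is enough to compete with a version of this rule that tolerates a slack $\beta$ in each comparison.

Sengupta et al. [2025] let an adversary choose the initial state of every episode. Their main theorem gives regret $O(H^3K\sqrt{T\log|\mathcal V|}/\beta)$ over $T$ episodes of length $H$. The proof bounds the total squared error of the value estimates and then applies Markov's inequality. This is effective for a finite, exactly realizable class, but it degrades in other settings. If the regression oracle has regret $n^a$ on $n$ samples, as it does for nonparametric classes, the argument gives $T^{1/(2-a)}$. If the class is misspecified by any fixed amount, it gives a bound linear in $T$. The authors leave broader value classes and adaptive exploration as open directions.

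We address both directions. Estimation errors below $\beta/2$ never take the learner outside the benchmark, yet they can make up almost all of the squared error. We therefore use an estimator that controls the number of large errors directly. The regret then depends on the value class only at a resolution set by $\beta$, which does not shrink with $T$. In particular, no class has a minimax exponent strictly between $1/2$ and $1$ for small $\beta$.

## 2 Related Work

Cheng et al. [2020] and Liu et al. [2023] combine several policies through the related max-aggregation benchmark. Hussing et al. [2024] introduced approximate max-following for a fixed initial distribution, and Lemma A.3 below is a form of their coupling argument. The closest work is Sengupta et al. [2025], whose protocol, benchmark and uniform exploration scheme we keep. Their lower bound, $\Omega(K\log K/\beta^2)$, does not grow with $T$.

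Our estimator draws on three existing ideas. Amortila et al. [2024] control the large errors of misspecified batch regression by ignoring small disagreements. Appel and Kosoy [2025] give an online estimator for set-valued hypotheses and apply it to thickened elements of a cover. Vovk [2007] and Chernov et al. [2010] compete with experts whose advice depends on the learner's own forecast, the latter by a fixed point. Our interval forecaster is a square-loss instance of these ideas, analyzed with the exact constant that max-following requires. Building experts from a shattering dimension is due to Ben-David et al. [2009] and, for real values, Rakhlin et al. [2015].

Our adaptive algorithm follows the selective sampling approach of Sekhari et al. [2023], with the counting argument of Russo and Van Roy [2013]. Raman et al. [2024] prove a trichotomy for noiseless binary apple tasting. The block structure of our $\sqrt T$ lower bound comes from that literature [Helmbold et al., 2000].

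Relative to these works, we contribute the following. First, we obtain $\widetilde O(\sqrt T)$ regret for every value class of finite sequential fat-shattering dimension. Second, we find the exact threshold of misspecification that max-following tolerates. Third, we obtain logarithmic regret for classes of finite eluder dimension, including nonparametric ones. Finally, we prove that these conditions are necessary, class by class.

## 3 Background

An MDP has states $\mathcal X$, actions $\mathcal A$, horizon $H$, unknown transitions $P_h$ and unknown rewards $r_h:\mathcal X\times\mathcal A\to[0,1]$. The learner can execute base policies $\pi^1,\dots,\pi^K$, where $K\ge2$. Let $V_h^k(x)\in[0,H]$ be the expected return of $\pi^k$ from state $x$ at step $h$. We fix $\beta\in(0,H]$, write $(a)_+=\max\{a,0\}$, and make the usual measurability assumptions.

**Definition 3.1** (Benchmark; Hussing et al. [2024]). An index $k$ is *good* at $(h,x)$ if $V_h^k(x)\ge\max_jV_h^j(x)-\beta$. The class $\Pi_{\mathsf{Bench}}(\beta)$ consists of the policies that act at every $(h,x)$ as some good base policy does. Put $W(x)=\inf_{\pi\in\Pi_{\mathsf{Bench}}(\beta)}V_1^\pi(x)$.

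**Online RL framework.** In episode $t$, an adversary who has seen the past chooses $x_1^{(t)}$. The learner generates one trajectory, with return $R^{(t)}$. Let $\mathbb E_t$ and $\mathbb P_t$ condition on the earlier episodes and on $x_1^{(t)}$. As in Sengupta et al. [2025],
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(W(x_1^{(t)})-\mathbb E_tR^{(t)}\Big).$$

**Definition 3.2** (Realizability). A class $\mathcal V\subseteq[0,H]^{\mathcal X}$ is *$\zeta$-realizable* if for each $(h,k)$ some $f\in\mathcal V$ has $\sup_x|f(x)-V_h^k(x)|\le\zeta$. The learner knows $\mathcal V$ and $\zeta$.

**Definition 3.3** (Dimensions). Let $\gamma>0$.

* Consider a complete binary tree whose nodes carry pairs $(x,c)\in\mathcal X\times\mathbb R$. It is *$\gamma$-shattered* if every path $\sigma\in\{\pm1\}^n$, with nodes $(x_i,c_i)_{i\le n}$, has an $f_\sigma\in\mathcal V$ with $\sigma_i(f_\sigma(x_i)-c_i)\ge\gamma/2$ for all $i$. The *sequential fat-shattering dimension* $\mathrm{sfat}_\gamma(\mathcal V)$ is the supremum of the depths $n$ of such trees. We set $\mathrm{sfat}_\gamma(\emptyset)=-1$.
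* The *eluder dimension* $\mathrm{edim}_\gamma(\mathcal V)$ is the supremum of all $n$ for which there are $f_0,\dots,f_n\in\mathcal V$ and $x_1,\dots,x_n$ such that, for every $i\in[n]$,
$$|f_i(x_i)-f_0(x_i)|>\gamma,\qquad \sum_{j<i}(f_i(x_j)-f_0(x_j))^2\le\gamma^2.$$

The second definition is the fixed-center version used by Foster et al. [2021].

**Definition 3.4** (Cover). An *expert* maps state sequences of length at most $T$ to $[0,H]$. A set $\mathcal G$ of experts is a *$\rho$-cover* of $\mathcal V$ if, for every $f\in\mathcal V$ and every sequence $x_{1:n}$ with $n\le T$, some $g\in\mathcal G$ satisfies $|g(x_{1:s})-f(x_s)|\le\rho$ for all $s\le n$. Let $N_\rho$ be the least size of a $\rho$-cover.

Lemma A.1 shows that
$$\ln N_\rho\le\min\big\{\ln|\mathcal V|,\ \mathrm{sfat}_\rho(\mathcal V)\ln(2T+1)\big\}.\tag{1}$$

**Online learning guarantee.** Suppose that in round $s$ each of $N$ experts announces $u_{g,s}\in[0,H]$, after which a label $y_s\in[0,H]$ arrives. The exponential weights oracle predicts
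$$p_s=\sum_gw_{g,s}u_{g,s},\qquad w_{g,s}\propto\exp\Big(-\frac1{2H^2}\sum_{i<s}(u_{g,i}-y_i)^2\Big).$$
The square loss is $1/(2H^2)$-exp-concave on $[0,H]$. Hence, for every sequence, every $g$ and every $n$ [Cesa-Bianchi and Lugosi, 2006, Section 3.3],
$$\sum_{s\le n}\big[(p_s-y_s)^2-(u_{g,s}-y_s)^2\big]\le2H^2\ln N.\tag{2}$$

## 4 Algorithm: Interval Forecasting

We read each expert as asserting only that the value lies in an interval. If the learner's forecast is inside the interval, the expert repeats that forecast. Otherwise it announces the nearest endpoint.

Formally, an *interval forecaster* has a set of experts $\mathcal G$ and a radius $\alpha$. After samples at $x_1,\dots,x_{s-1}$, let $u_g(x,p)$ be the point nearest to $p$ in
$$\big[g(x_{1:s-1},x)-\alpha,\ g(x_{1:s-1},x)+\alpha\big]\cap[0,H].$$
The forecast $\widehat V(x)$ is the smallest solution $p\in[0,H]$ of
$$p=\sum_{g\in\mathcal G}w_{g,s}\,u_g(x,p).\tag{3}$$
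A solution exists because the right side maps $[0,H]$ continuously into itself. On receiving a sample $(x_s,y_s)$, the forecaster sets $p_s=\widehat V(x_s)$ and $u_{g,s}=u_g(x_s,p_s)$, and updates the weights. By (3), $p_s$ is the oracle's prediction for this advice, so (2) holds.

Both algorithms keep one forecaster $\widehat V_{h,k}$ for each pair $(h,k)$. To *roll out* $(h,k)$ means to follow $\pi^k$ from the current state $x_h$ to the end of the episode, and then give the sample $(x_h,\sum_{\ell\ge h}r_\ell)$ to that forecaster.

> **Algorithm 1** IntervalMaxIteration
>
> **input:** $\mathcal V$, $T$, $\beta$, $\zeta<\beta/4$, exploration probability $\varepsilon\in(0,1]$.
>
> **initialize:** Let $\rho=(\beta-4\zeta)/8$. Give each forecaster a smallest $\rho$-cover and radius $\alpha=\zeta+\rho$.
>
> In each episode:
> 1. Let $\widehat\pi$ follow, at $(h,x)$, a base policy that maximizes $\widehat V_{h,k}(x)$.
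> 2. With probability $1-\varepsilon$, execute $\widehat\pi$.
> 3. Otherwise draw $(h,k)$ uniformly, execute $\widehat\pi$ for $h-1$ steps, and roll out $(h,k)$.

> **Algorithm 2** SelectiveMaxIteration
>
> **input:** $\mathcal V$, $T$, $\beta$, $\delta$, and $d_E=\max\{1,\mathrm{edim}_{\beta/2}(\mathcal V)\}$.
>
> **initialize:** Let $\alpha=\beta/(12\sqrt{d_E})$. Give each forecaster a smallest $\alpha$-cover and radius $\alpha$. Put $\Delta_j=4\alpha^2j+6H^2\ln(2HKN_\alpha/\delta)$.
>
> At each step $h$ of each episode:
> 1. For each $k$, let $\mathcal C_{h,k}=\{f\in\mathcal V:\sum_{s\le j}(f(x_s)-p_s)^2\le\Delta_j\}$, where the sum runs over the $j$ samples of forecaster $(h,k)$.
> 2. Let $J_k$ be the smallest closed interval containing the values of $\mathcal C_{h,k}$ at the current state, or $\{0\}$ if $\mathcal C_{h,k}$ is empty.
> 3. If some $J_k$ is longer than $\beta$, roll out $(h,k)$. Otherwise take the action of a base policy whose $J_k$ has the largest midpoint.

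Algorithm 1 accesses its experts only through the exponential weights oracle, the same kind of enumeration-based oracle that Sengupta et al. [2025] use. The difference of the two sides of (3) is monotone and piecewise linear in $p$, with at most $2|\mathcal G|$ breakpoints, so binary search solves it. For a finite class one can take $\mathcal G=\mathcal V$. For infinite classes the cover can be exponentially large in the dimension, and Algorithm 2 must also compute the intervals $J_k$. We make no running-time claim for these two steps.

## 5 Theoretical Results

**Theorem 5.1** (Regret at a fixed scale). *Let $\mathcal V$ be $\zeta$-realizable with $\zeta<\beta/4$, let $\delta\in(0,1)$, and suppose that*
$$\Lambda=\min\big\{\ln|\mathcal V|,\ \mathrm{sfat}_{(\beta-4\zeta)/8}(\mathcal V)\ln(2T+1)\big\}+\ln(2/\delta)$$
*is finite. Against any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*
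$$\mathrm{Reg}_T\le HT\varepsilon+\frac{66\,H^5K^2\Lambda}{\varepsilon\,\beta(\beta-4\zeta)}.$$
*With $\varepsilon$ tuned,*
$$\mathrm{Reg}_T\le17\,H^3K\sqrt{\frac{T\Lambda}{\beta(\beta-4\zeta)}}.$$

The proof is in Appendix A.2. Taking $\zeta=0$ and the first term of the minimum recovers Theorem 5.1 of Sengupta et al. [2025], with the same dependence on every parameter.

**Theorem 5.2** (Adaptive exploration). *Let $\mathcal V$ be $0$-realizable, with $d_E$ and $N_\alpha$ as in Algorithm 2 both finite. Against any adversary, with probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le\frac{352\,H^4K\,d_E\ln(2HKN_\alpha/\delta)}{\beta^2}.$$

The proof is in Appendix A.3. By (1), this bound is $O(\log T)$ whenever $\mathrm{sfat}_\alpha(\mathcal V)$ is finite. If $\mathcal V$ has a finite $\alpha$-net in the supremum norm, it stays bounded as $T$ grows.

### 5.1 Lower bounds

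To prove lower bounds for an arbitrary class, we must say which MDPs the class describes. Let $\mathcal F\subseteq[0,1]^{\mathcal Z}$ be nonempty, and fix $H\ge5$ and $K\ge2$. A *design* consists of state and action spaces, base policies, and feature maps $\phi_{h,k}:\mathcal X\to\mathcal Z\sqcup[0,H]$, all known to the learner. A feature in $[0,H]$ marks a state whose value is known, such as a terminal state. Extend each $f\in\mathcal F$ by $f(v)=v$ for $v\in[0,H]$. An MDP is *compatible* with the design if
$$V_h^k\in\mathcal V_{h,k}:=\{f\circ\phi_{h,k}:f\in\mathcal F\}\quad\text{for all }(h,k).$$
The minimax regret of $\mathcal F$ is
$$\mathfrak R_T(\mathcal F,\beta)=\sup_{\text{design}}\ \inf_{\text{learner}}\ \sup_{\text{compatible MDP, adversary}}\mathbb E\,\mathrm{Reg}_T .$$

**Theorem 5.3** (Lower bounds for every class). *Let $\beta<\gamma/2$.*

*(a) If $\mathrm{edim}_\gamma(\mathcal F)=\infty$, then $\mathfrak R_T(\mathcal F,\beta)\ge\lfloor\sqrt T\rfloor/4$.*

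*(b) If $\mathrm{sfat}_\gamma(\mathcal F)=\infty$, then $\mathfrak R_T(\mathcal F,\beta)\ge\gamma T/8$.*

The proof is in Appendix B.2. Combining it with the upper bounds classifies all value classes.

**Corollary 5.4** (Trichotomy). *Every $\mathcal F$ falls into exactly one of the following cases. The implied constants do not depend on $T$.*

1. *The eluder dimension is finite at all scales. Then $\mathfrak R_T=O(\log T)$ for every $\beta$.*
2. *The eluder dimension is infinite at some scale, and the sequential fat-shattering dimension is finite at all scales. Then $\mathfrak R_T=O(\sqrt{T\log T})$ for every $\beta$, and $\mathfrak R_T=\Omega(\sqrt T)$ for all small $\beta$.*
3. *The sequential fat-shattering dimension is infinite at some scale. Then $\mathfrak R_T=\Theta(T)$ for all small $\beta$.*

*Proof.* Cases 1 and 3 are disjoint by Lemma B.2, so the three cases form a partition, and $\mathrm{sfat}$ is finite at all scales in case 1. The proofs of Theorems 5.1 and 5.2 are unchanged if each forecaster has its own class and we use the largest of their complexities. Both dimensions of $\mathcal V_{h,k}$ are at most those of $\mathcal F$, since a state of known value cannot occur in a shattered tree or an eluder sequence. Take $\delta=1/T$ and use $\mathrm{Reg}_T\le HT$. The lower bounds are Theorem 5.3. □

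The last result shows that the misspecification threshold and the logarithm in Theorem 5.1 are both necessary.

**Theorem 5.5** (Sharpness). *Let $\beta<1/4$.*

*(a) For every $\zeta>\beta/4$ there is a $q>0$, depending only on $\zeta/\beta$, with the following property. For every $T$ there is a problem with $K=3$, $H=O(\log(T/q))$ and $\ln|\mathcal V|=O(\log(T/q))$ in which every learner has $\mathbb E\,\mathrm{Reg}_T\ge qT/2$ on some MDP for which $\mathcal V$ is $\zeta$-realizable.*

*(b) There is a class $\mathcal F$ with $\mathrm{sfat}_\gamma(\mathcal F)\le20$ for all $\gamma$ and $\mathfrak R_T(\mathcal F,\beta)=\Omega(\sqrt{T\log T})$.*

The proofs are in Appendices B.3 and B.4. For the parameters in (a), Theorem 5.1 gives $\sqrt T\,\mathrm{polylog}(T)$ at any fixed $\zeta<\beta/4$. The instance in (b) for $T$ episodes uses only $T^3+1$ functions. So the factor $\sqrt{T\log|\mathcal V|}$ cannot be uniformly improved in terms of $T$ and $|\mathcal V|$ alone.

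## 6 Examples

The table compares rates in $T$ with all other parameters fixed. For infinite or misspecified classes, the middle column is what the analysis of Sengupta et al. [2025] gives with the best possible cumulative squared error.

| Value class | Squared-error analysis | This paper |
|---|---|---|
| A fixed finite class | $\widetilde O(\sqrt T)$ | $O(\log T)$ |
| Lipschitz functions on $[0,1]^D$ | $T^{(D+2)/(D+4)}$ at best | $O(\log T)$ |
| $x\mapsto\frac12(1+\langle w,x\rangle)$, with $w,x$ in the unit ball of $\ell_2$ | $T^{2/3}$ at best | $\widetilde\Theta(\sqrt T)$ for small $\beta$ |
| A finite class with $0<\zeta<\beta/4$ | linear | $\widetilde O(\sqrt T)$ |

The first two classes can be split into finitely many cells of supremum-norm diameter $\gamma/2$. A cell holds at most four of the functions $f_1,\dots,f_n$ of an eluder sequence, because a fifth would have squared deviation above $4(\gamma/2)^2$ on the earlier points. These classes are therefore in case 1. The third class has $\mathrm{sfat}_\gamma=O(\gamma^{-2})$ by the perceptron bound, and an orthonormal sequence shows that its eluder dimension is infinite for $\gamma<1/2$. Monotone functions on $[0,1]$ include all thresholds and are in case 3.

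## 7 Conclusion and Future Work

The slack in approximate max-following lets a learner work at one fixed resolution. This gives $\widetilde O(\sqrt T)$ regret for nonparametric and misspecified classes, and leaves only three possible growth rates up to logarithms. We do not determine the rate at $\zeta=\beta/4$ exactly, or which classes in case 2 need the factor $\sqrt{\log T}$. It is also open whether Theorem 5.1 can be attained for general infinite classes without enumerating a cover.

## A Upper Bound Proofs

### A.1 Supporting lemmas

For a class $A$ and a scale $\gamma$, write $A^\pm_{x,c}=\{f\in A:\pm(f(x)-c)\ge\gamma/2\}$. For $d\ge0$, the definition gives
$$\mathrm{sfat}_\gamma(A)\ge d+1\iff\text{some }(x,c)\text{ has }\mathrm{sfat}_\gamma(A^+_{x,c})\ge d\text{ and }\mathrm{sfat}_\gamma(A^-_{x,c})\ge d.\tag{4}$$

**Lemma A.1.** *Inequality (1) holds.*

*Proof.* The class covers itself, which gives the first bound. For the second, work at scale $\rho$ and let $d=\mathrm{sfat}_\rho(\mathcal V)<\infty$. For nonempty $A\subseteq\mathcal V$, define
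$$c^*=c^*(A,x)=\sup\{c:\mathrm{sfat}_\rho(A^+_{x,c})=\mathrm{sfat}_\rho(A)\}.$$
This is finite because the functions are bounded. The set $\{f\in A:f(x)\ge c^*+\rho\}$ has smaller dimension than $A$, by the choice of $c^*$. So does $\{f\in A:f(x)\le c^*-\rho\}$, by (4), since $A^+_{x,c^*-\rho/2}$ has full dimension.

An expert is specified by a list of at most $d$ instructions from $[T]\times\{\pm\}$. It starts with $A=\mathcal V$. In round $s$ it executes, in order, the instructions with time $s$. Each one replaces $A$ by the upper or lower set above, with $c^*$ recomputed for the current $A$ and $x_s$. The expert then outputs $c^*(A,x_s)$ clipped to $[0,H]$. Once $A$ is empty it outputs $0$. There are at most $(2T+1)^d$ lists.

Given $f$ and a state sequence, issue an instruction of the appropriate sign whenever $|f(x_s)-c^*(A,x_s)|>\rho$. Each instruction keeps $f$ in $A$ and lowers the dimension, so at most $d$ are issued. The resulting expert is within $\rho$ of $f$ in every round. □

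The next lemma is the main estimate. Errors of size at most $2\alpha$ do not appear on its left side, and its right side does not grow with the number of samples.

**Lemma A.2.** *Consider $m$ interval forecasters, each with radius $\alpha$ and at most $N$ experts. Samples arrive one at a time, with the forecaster and the state chosen adaptively. Let $\mu_s$ be the conditional mean of $y_s\in[0,H]$ given these choices and the past. Suppose that each forecaster has an expert, possibly depending on the whole run, whose interval contains $\mu_s$ at all of that forecaster's samples. Then with probability at least $1-\delta$, for all $n$,*
$$\sum_{s\le n}\big((p_s-\mu_s)^2-4\alpha^2\big)_+\le6mH^2\ln N+2H^2\ln(1/\delta).$$

*Proof.* Fix one expert for each forecaster. Let $u_s$ be the advice of the relevant expert at sample $s$, and let $\chi_s$ indicate that its interval contains $\mu_s$. The quantities $p_s,u_s,\chi_s$ are determined before $y_s$ is drawn. Hoeffding's lemma bounds the conditional expectation of $e^{\lambda(y_s-\mu_s)}$ by $e^{\lambda^2H^2/8}$. Taking $\lambda=2\chi_s(p_s-u_s)/H^2$ shows that
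$$\exp\Big(H^{-2}\sum_{s\le n}\chi_s\big[2(p_s-u_s)(y_s-\mu_s)-\tfrac12(p_s-u_s)^2\big]\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $N^m/\delta$ for all $n$ and all choices of experts.

On this event, take the experts from the hypothesis, for which every $\chi_s=1$. Put $D_s=(p_s-\mu_s)^2-(u_s-\mu_s)^2$. The point $u_s$ is the projection of $p_s$ onto an interval of length at most $2\alpha$ that contains $\mu_s$. It therefore lies between $p_s$ and $\mu_s$, within $2\alpha$ of $\mu_s$. Hence
$$D_s\ge(p_s-u_s)^2\qquad\text{and}\qquad D_s\ge\big((p_s-\mu_s)^2-4\alpha^2\big)_+ .$$
Expanding the squares gives
$$D_s=(p_s-y_s)^2-(u_s-y_s)^2+2(p_s-u_s)(y_s-\mu_s).$$
Sum this identity, apply (2) to each forecaster, and use the supermartingale bound:
$$\sum_{s\le n}D_s\le2mH^2\ln N+\frac12\sum_{s\le n}D_s+H^2\ln(N^m/\delta).$$
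Rearranging proves the lemma. □

**Lemma A.3.** *Suppose that at each step of episode $t$, the learner selects an index and takes the action of that base policy. Then*
$$W(x_1^{(t)})-\mathbb E_tR^{(t)}\le H\,\mathbb P_t(\text{some selected index is not good}).$$

*Proof.* Let $W_{H+1}=0$ and
$$W_h(x)=\min_{k\text{ good at }(h,x)}\mathbb E^{\pi^k}[r_h+W_{h+1}(x_{h+1})\mid x_h=x].$$
The minimizers define a benchmark policy, so $W\le W_1$. By backward induction, every history-dependent strategy that selects only good indices has expected return at least $W_1$. Apply this to the strategy that copies the learner until the learner first selects an index that is not good, and selects good indices from that step on. Under the natural coupling, the two returns differ only on the stated event, and then by at most $H$. □

We also use a standard counting bound. Let $I_t\in\{0,1\}$ be determined by the end of episode $t$. Since $\mathbb E_te^{-I_t}\le e^{-\mathbb E_tI_t/2}$, Markov's inequality gives, with probability at least $1-\delta/2$,
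$$\sum_t\mathbb E_tI_t\le2\sum_tI_t+2\ln(2/\delta).\tag{5}$$

### A.2 Proof of Theorem 5.1

Put $\kappa=\beta(\beta-4\zeta)\le H^2$. Since $\alpha=(\beta+4\zeta)/8$,
$$\frac{\beta^2}4-4\alpha^2=\frac{(\beta-4\alpha)(\beta+4\alpha)}4\ge\frac14\cdot\frac{\beta-4\zeta}2\cdot\frac{3\beta}2=\frac{3\kappa}{16}.$$

A sample given to forecaster $(h,k)$ at state $x$ has conditional mean $V_h^k(x)$. By realizability and the cover property, some expert is within $\zeta+\rho=\alpha$ of these means on all of that forecaster's samples. So Lemma A.2 applies with $m=HK$.

Let $I_t$ indicate that episode $t$ rolls out some $(h,k)$ at a state where $|\widehat V_{h,k}(x_h)-V_h^k(x_h)|>\beta/2$. Each such episode contributes at least $3\kappa/16$ to the sum in Lemma A.2. With probability at least $1-\delta/2$, using (1),
$$\sum_tI_t\le\frac{16}{3\kappa}\cdot6H^3K\Lambda=\frac{32H^3K\Lambda}\kappa .$$
Together with (5), this gives $\sum_t\mathbb E_tI_t\le66H^3K\Lambda/\kappa$ with probability at least $1-\delta$.

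Now define
$$q_t=\sum_{h,k}\mathbb P^{\widehat\pi}\Big(|\widehat V_{h,k}(x_h)-V_h^k(x_h)|>\beta/2\ \Big|\ x_1=x_1^{(t)}\Big),$$
with the policy and forecasts of episode $t$. Exploration reaches step $h$ by following $\widehat\pi$, so $\mathbb E_tI_t=\varepsilon q_t/(HK)$. If all $K$ forecasts at a state are accurate to $\beta/2$, the greedy index there is good. Lemma A.3 therefore bounds the regret of episode $t$ by $H(\varepsilon+q_t)$. Summing,
$$\mathrm{Reg}_T\le HT\varepsilon+\frac{H^2K}\varepsilon\sum_t\mathbb E_tI_t\le HT\varepsilon+\frac{66H^5K^2\Lambda}{\varepsilon\kappa}.$$
Choose $\varepsilon=\min\{1,H^2K\sqrt{66\Lambda/(T\kappa)}\}$, and use $\mathrm{Reg}_T\le HT$ if $\varepsilon=1$. The tuned bound follows because $2\sqrt{66}<17$. □

### A.3 Proof of Theorem 5.2

Write $\Lambda'=\ln(2HKN_\alpha/\delta)\ge1$. Apply Lemma A.2 to each forecaster separately, with $m=1$ and failure probability $\delta/(2HK)$. With probability at least $1-\delta/2$, we have $V_h^k\in\mathcal C_{h,k}$ for all $(h,k)$ at all times. Work on this event.

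Fix $(h,k)$, put $f_0=V_h^k$, and let $x_1,\dots,x_n$ be the states at which this pair is rolled out. At the $i$-th roll-out, $J_k$ is longer than $\beta$. So some $f_i$ in the current confidence set has $|f_i(x_i)-f_0(x_i)|>\beta/2$. Both $f_i$ and $f_0$ lie in that set, so the triangle inequality gives
$$\sum_{s<i}(f_i(x_s)-f_0(x_s))^2\le4\Delta_n.$$

Distribute the indices $1,\dots,n$, in order, among $\lceil16\Delta_n/\beta^2\rceil$ buckets. By averaging, index $i$ can be placed in a bucket whose current members contribute at most $\beta^2/4$ to this sum. Each bucket is then an eluder sequence at scale $\beta/2$ and has at most $d_E$ members. Therefore
$$n\le d_E\Big(\frac{16\Delta_n}{\beta^2}+1\Big)=\frac49n+d_E\Big(\frac{96H^2\Lambda'}{\beta^2}+1\Big).$$
It follows that $n\le175\,d_EH^2\Lambda'/\beta^2$.

Let $I_t$ indicate a roll-out in episode $t$, so that $\sum_tI_t\le175\,d_EH^3K\Lambda'/\beta^2$. Consider an episode that begins with all confidence sets correct. Unless it contains a roll-out, every midpoint it uses is accurate to $\beta/2$, and every selected index is good. By Lemma A.3 its regret is at most $H\,\mathbb E_tI_t$. Summing and applying (5) completes the proof. □

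## B Lower Bound Proofs

### B.1 Two extraction lemmas

An observed value of $f$ at one point may carry information about $f$ elsewhere. The following lemmas extract configurations in which this information is negligible.

**Lemma B.1.** *If $\mathrm{edim}_\gamma(\mathcal F)=\infty$, then for all $n$ and $\eta>0$ there are $f_0,\dots,f_n\in\mathcal F$ and $z_1,\dots,z_n$ such that $|f_i(z_i)-f_0(z_i)|>\gamma$ for all $i\in[n]$, and $|f_i(z_j)-f_0(z_j)|\le\eta$ for all $j<i$.*

*Proof.* In an eluder sequence, join $i$ to $j<i$ if $|f_i(z_j)-f_0(z_j)|>\eta$. Each index has at most $\gamma^2/\eta^2$ earlier neighbors, so greedy coloring uses at most $\gamma^2/\eta^2+1$ colors. A long enough sequence has a color class of size $n$. □

**Lemma B.2.** *Suppose $\mathrm{sfat}_\gamma(\mathcal F)=\infty$. For all $n$ and $\eta>0$ there is a $\gamma$-shattered tree of depth $n$ with the following property: if two paths $\sigma,\sigma'$ share their first $j$ signs, then $f_\sigma$ and $f_{\sigma'}$ differ by at most $\eta$ at the $j$-th node. In particular, $\mathrm{edim}_{\gamma/2}(\mathcal F)=\infty$.*

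*Proof.* Let $\mathrm{rk}=\mathrm{sfat}_\gamma+1$. We first check the standard inequality $\mathrm{rk}(A\cup B)\le\mathrm{rk}(A)+\mathrm{rk}(B)$, by induction on the right side when it is finite. The case $A=\emptyset$ is trivial. Otherwise, (4) gives for each $(x,c)$ a sign with $\mathrm{rk}(A^\pm_{x,c})\le\mathrm{rk}(A)-1$. For that sign, induction gives $\mathrm{rk}((A\cup B)^\pm_{x,c})\le\mathrm{rk}(A)+\mathrm{rk}(B)-1$. A second use of (4) proves the inequality.

Partition $[0,1]$ into $M=\lceil1/\eta\rceil$ intervals of length at most $\eta$. Set $d_0=0$ and $d_{n+1}=M(d_n+1)$. We claim that every class of dimension at least $d_n$ has the required tree of depth $n$. This is clear for $n=0$.

If $A$ has dimension at least $d_{n+1}$, then (4) supplies a root $(z,c)$ with $\mathrm{rk}(A^\pm_{z,c})\ge M(d_n+1)$ for both signs. Split each of these two classes according to the interval that contains $f(z)$. By the inequality above, each has a part of dimension at least $d_n$. Use the trees of these two parts as the subtrees. This proves the claim.

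For the last assertion, let $z_1,\dots,z_n$ be the points on the all-plus path and $f_0$ its function. Let $f_i$ belong to a path whose first minus is at position $i$. Then $|f_i(z_i)-f_0(z_i)|\ge\gamma$, and the earlier squared differences sum to at most $n\eta^2$. Take $\eta=\gamma/(2\sqrt n)$. □

### B.2 Proof of Theorem 5.3

In all constructions, base policy $k$ always plays action $k$. We describe the case $K=2$. For larger $K$, the additional actions duplicate action 2.

For $v\in[0,3]$, let $\langle v\rangle$ be an absorbing state that pays $v/3$ at each of steps 3, 4 and 5. Its values are known. All other rewards are zero, and all unspecified transitions lead to $\langle0\rangle$. A *lottery* with mean $\mu$ moves to $\langle1\rangle$ with probability $\mu$ and to $\langle0\rangle$ otherwise.

**Part (a).** Apply Lemma B.1 with $n=\lfloor\sqrt T\rfloor$ and $\eta<\min\{1/(4T),\gamma/2-\beta\}$. Let $c_j\in[0,1]$ be the point at distance $\gamma/2$ from $f_0(z_j)$ in the direction of $f_j(z_j)$.

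An MDP is specified by $f\in\mathcal F$ and numbers $w(j,a)\in\{0,2,3\}$. From initial state $j\in[n]$, action $a$ leads to the state $(j,a,w(j,a))$. At a step-2 state $(j,a,w)$:

* switching to action $3-a$ leads to $\langle w\rangle$;
* repeating $a=1$ gives a lottery with mean $f(z_j)$;
* repeating $a=2$ leads to $\langle c_j\rangle$.

The base values are
$$V_1^1(j)=V_2^1(j,1,w)=f(z_j),\qquad V_1^2(j)=V_2^2(j,2,w)=c_j,\qquad V_2^{3-a}(j,a,w)=w.$$
Hence all these MDPs are compatible with one design.

Let $a_j$ be the index with the larger value at $j$ when $f=f_0$. Call the action pair $(a_j,3-a_j)$ the *default*. In $M_0$, take $f=f_0$, $w(j,a_j)=2$ and $w(j,3-a_j)=0$. In $M_i$, take $f=f_i$ and change only $w(i,3-a_i)$, to 3.

Block $j$ consists of $n$ episodes starting at $j$. In $M_0$ the adversary presents blocks $1,\dots,n$, and in $M_i$ it presents blocks $1,\dots,i$. All remaining episodes start at $\langle0\rangle$.

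Note that $\beta<1/2$. In every block $j$ of $M_0$, and in blocks $j<i$ of $M_i$, only $a_j$ is good at step 1 and only switching is good at step 2. So $W=2$ there. In block $i$ of $M_i$, only $3-a_i$ is good at step 1, followed by switching, so $W=3$. In each case $W$ is the optimal value, so no episode has negative regret.

Let $q_i$ be the probability in $M_0$ that the learner plays the default throughout block $i$. In $M_0$, every other action pair has expected return at most 1. If all $q_i\le1/2$, the expected regret in $M_0$ is therefore at least $n/2$.

Otherwise fix $i$ with $q_i>1/2$. Before block $i$, the runs in $M_0$ and $M_i$ differ only in the means of their lotteries, each by at most $\eta$. They can be coupled to agree with probability at least $1-T\eta\ge3/4$. Within block $i$, the default produces the same observations in both MDPs. So in $M_i$ the learner plays the default throughout block $i$ with probability at least $1/4$, earning 2 instead of 3 each time. Its expected regret is at least $n/4$.

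**Part (b).** Take the tree of Lemma B.2 with depth $T$ and $\eta=1/(2T)$. Its nodes are the initial states. At a node $(z,c)$, action 1 gives a lottery with mean $f(z)$, and action 2 leads to $\langle c\rangle$. Shattering ensures that $c\in[0,1]$.

Draw a path $\sigma$ uniformly, set $f=f_\sigma$, and start episode $t$ at the $t$-th node of $\sigma$. The two base values there differ by at least $\gamma/2>\beta$. So $W=\max\{f(z),c\}$, and $\sigma_t$ determines the better action.

Pair each $\sigma$ with the path obtained by flipping $\sigma_t$. The two paths have the same first $t$ nodes, and their earlier lotteries have means within $\eta$. The laws of the learner's first action in episode $t$ are thus within total variation $T\eta=1/2$. The two error probabilities sum to at least $1/2$. On average over $\sigma$, each episode therefore costs at least $\frac14\cdot\frac\gamma2$. Some fixed $\sigma$ attains the bound. □

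### B.3 Proof of Theorem 5.5(a)

Decreasing $\zeta$ only strengthens realizability, so assume $\beta/4<\zeta\le\beta/2$. Set
$$q=\frac12-\frac\beta{8\zeta},\qquad L=\lceil\log_2(3T/q)\rceil,\qquad H=L+2 .$$

**Construction.** A *word* is a sequence $v=(v_1,\dots,v_j)$ over $\{1,2,3\}$ with $0\le j\le L$ and $v_i\ne v_{i-1}$, where $v_0=1$. Its last letter is $v_j$. Draw $\theta$ uniformly from the $2^L$ words of length $L$. Let $s(v)=1$ if $v$ is a prefix of $\theta$, and $s(v)=-1$ otherwise.

Independently for each $t$, let $b_t=\beta/4+\zeta$ with probability $q$, and $b_t=\beta/4-\zeta$ otherwise. Then $\mathbb Eb_t=0$ and $|b_t|\le3/16$. These draws are made in advance and determine one MDP.

The states are the pairs $(t,v)$, an absorbing state *dead* with zero reward, and a state *win* that pays 1 and moves to *dead*. Episode $t$ starts at $(t,\emptyset)$. At $(t,v)$ and step $|v|+1$:

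* Playing the last letter of $v$ *stops*. This pays 0 and moves to *win* with probability $\frac12+b_ts(v)$, and otherwise to *dead*.
* If $|v|<L$, any other action $a$ pays 1 and moves to $(t,va)$.
* If $v=\theta$, any other action pays 1 and moves to *win*.

All remaining transitions pay 0 and lead to *dead*.

**Realizability.** At $(t,v)$, the stopping policy has value $\frac12+b_ts(v)$. Another policy $a$ has value $\frac32+b_ts(va)$ if $|v|<L$, and $2\cdot\mathbb I\{v=\theta\}$ if $|v|=L$. Replacing every $b_t$ by $\beta/4$ changes the values by at most $\zeta$ and gives functions that depend only on $(\theta,h,k)$. These functions form a $\zeta$-realizable class of size at most $3H2^L$.

**The benchmark.** Stopping is never good when $|v|<L$, because it loses at least $1-\frac38>\beta$. At a word $v\ne\theta$ of length $L$, only stopping is good, because its value is at least $\frac5{16}>\beta$. At $\theta$, stopping is not good. Hence $W(t,\emptyset)\ge L+\frac12-|b_t|$ in all cases.

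If $b_t=\beta/4+\zeta$, the two continuing policies at a proper prefix of $\theta$ differ in value by $2b_t>\beta$. Every benchmark policy then follows $\theta$, and $W(t,\emptyset)=L+2$. Since $(1-q)(\zeta-\beta/4)=q(\zeta+\beta/4)\le q/2$, we get
$$\mathbb E\,W(t,\emptyset)\ge L+2q+\frac{1-q}2-\frac q2=L+\frac12+q .$$

**The learner.** The variable $b_t$ affects only the stopping outcome of episode $t$, and it is independent of $\theta$ and of everything observed before that outcome. After averaging over $b_1,\dots,b_T$, every stopping outcome is a fair coin. Until the learner first reaches the word $\theta$, its run can thus be coupled with a run that is independent of $\theta$. That run visits at most $T$ words of length $L$, so the learner ever reaches $\theta$ with probability at most $T2^{-L}\le q/3$.

The learner's expected return in each episode is therefore at most $L+\frac12+\frac32\cdot\frac q3$. The average regret is at least $qT/2$, and some fixed $(\theta,b_1,\dots,b_T)$ attains it. □

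### B.4 Proof of Theorem 5.5(b)

**The class.** For each large $T$, take a set $\mathcal Z_T$ of $T$ points, with these sets pairwise disjoint. Let $p=\sqrt{\ln T/T}$. A *random subset* of $\mathcal Z_T$ includes each point independently with probability $p$. For a set $S$, put $f_S=\frac14+\frac12\mathbb I_S$.

A *record* is a pair $\tau=(Q,y)$ with $Q\subseteq\mathcal Z_T$ and $y\in\{0,1\}^Q$. There are $3^T$ records. Define
$$\ell_S(\tau)=\mathbb I\big\{|S|\ge pT/2,\ |Q\cap S|\le\tfrac12\log_3T\big\}\prod_{z\in Q\cap S}3^{2y_z-1}\ \in[0,\sqrt T].$$
Draw $N=T^3$ independent random subsets $S_1,\dots,S_N$. With probability tending to one, both of the following hold.

1. No three of the sets share 19 points. This fails with probability at most $N^3T^{19}p^{57}=o(1)$.
2. For every record, $\frac1N\sum_i\ell_{S_i}(\tau)\ge\mathbb E_S\ell_S(\tau)-0.1$, where $S$ is a random subset. By Hoeffding's inequality, this fails with probability at most $3^Te^{-0.02T^2}$.

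Fix such sets for each large $T$. Let $\mathcal F$ consist of all the resulting functions and $f_\emptyset$, on the union of the $\mathcal Z_T$. In a shattered tree of depth 21, the four paths that begin with 19 plus signs would give four distinct sets sharing 19 points. Hence $\mathrm{sfat}_\gamma(\mathcal F)\le20$ for all $\gamma$.

**The regret.** Use the MDP from the proof of Theorem 5.3(b) with $c=1/2$, and present each point of $\mathcal Z_T$ once. Let $Q$ be the set of points where the learner plays action 1, and let $y$ list the lottery outcomes. Since $\beta<1/4$, the expected regret under $f_S$ is $\frac14\mathbb E|Q\,\triangle\,S|$. The product in $\ell_S$ is the likelihood ratio of the run under $f_S$ to the run under $f_\emptyset$.

Put $n=\lfloor pT/30\rfloor$. If the expected regret under $f_\emptyset$ is at least $n/40$, we are done. Otherwise $\mathbb P_\emptyset(|Q|\le n)\ge0.9$ by Markov's inequality.

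Now run the learner under $f_S$ for a fresh random subset $S$. The outcomes are independent with mean $\frac14+\frac p2$. The event $|Q|\le n$ depends only on the learner's randomness and the first $n$ outcomes. The law of these outcomes has KL divergence $O(np^2)=o(1)$ from their law under $f_\emptyset$. By Pinsker's inequality, the event has probability at least $0.9-o(1)$.

Among the first $n$ points of $Q$, the expected number that lie in $S$ is at most $pn\le\ln T/30$. This number exceeds $\frac12\log_3T$ with probability at most $0.1$. Also $|S|\ge pT/2$ with probability $1-o(1)$. Changing measure,
$$\mathbb E_\emptyset\big[\mathbb I\{|Q|\le n\}\,\mathbb E_S\ell_S(\tau)\big]\ge0.8-o(1).$$

By property 2, for large $T$ some $i$ has $\mathbb E_\emptyset[\mathbb I\{|Q|\le n\}\,\ell_{S_i}(\tau)]\ge1/2$. For this $i$ we have $|S_i|\ge pT/2$ and $\mathbb P_{S_i}(|Q|\le n)\ge1/2$. The expected regret under $f_{S_i}$ is at least $\frac18(pT/2-n)=\Omega(\sqrt{T\log T})$. □
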